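# A universal space for embedding with a Lipschitz function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mendelson asked whether the best constant with which a class $F\subset\{-1,1\}^n$ embeds with a Lipschitz function in a fixed normed space can be equivalent to the Vapnik-Chervonenkis dimension of $F$. He obtained a negative answer for many $n$-dimensional spaces. We show that in general the answer is positive, up to a logarithmic factor. For every $1<p<2$ there is a single uniformly convex space of type $p$ in which every class of dimension $d$ has an embedding constant between $c_pd^{1-1/p}$ and $C_pd^{1-1/p}\sqrt{\log (en)}$. For soft embeddings we obtain two-sided bounds that do not depend on $n$. We also show that no space of type 2 has the first property, and that no space of nontrivial type has it with margin in place of a Lipschitz function, or without a dependence on $n$.

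**Keywords:** embedding with a Lipschitz function, margin, Vapnik-Chervonenkis dimension, type and cotype, twisted sums.

## 1 Introduction

We study whether a single normed space can represent every class of binary functions at a cost that reflects the statistical complexity of the class. The notion of representation we use was introduced by Mendelson [16].

**Definition 1.1** *A class $F=\{f_1,\dots,f_N\}\subset\{-1,1\}^n$ embeds with constant $L$ in a normed space $Z$ if one can find $x_1,\dots,x_n\in B_Z$, $x_1^*,\dots,x_N^*\in B_{Z^*}$ and an $L$-Lipschitz function $\phi:\mathbb R\to\mathbb R$ for which*
$$\phi(x_i^*(x_j))=f_i(j)\quad\text{for all } i,j.$$
*The infimum of such $L$ is denoted by $L(F,Z)$. If, for each $i$, equality is required only for $\delta n$ of the indices $j$, the embedding is called soft, and the infimum is denoted by $L(F,Z,\delta)$.*

The *margin* $m(F,Z)$ is the supremum of the numbers $\gamma$ for which one can achieve $f_i(j)x_i^*(x_j)\ge\gamma$ for all $i,j$. Clearly $L(F,Z)\le 1/m(F,Z)$.

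For $\sigma\subset\{1,\dots,n\}$, let $P_\sigma F$ be the set of restrictions of the elements of $F$ to $\sigma$. The Vapnik-Chervonenkis dimension $\mathrm{vc}(F)$ is the largest $|\sigma|$ for which $P_\sigma F=\{-1,1\}^\sigma$. It determines the sample size needed to learn $F$.

If $Z$ has nontrivial type, an embedding with a small constant yields a prediction bound. If $Z$ has only trivial type, then $L(F,Z)\le1$ for every $F$, and the constant carries no information. The belief that embedding methods are universal therefore leads to the main question of [16], which we formulate as follows.

**Question 1** *Is there a space $Z$ such that $L(F,Z)$ is equivalent, in some sense, to $\mathrm{vc}(F)$ for all classes $F$?*

The earlier results point to a negative answer. In a Hilbert space, there are classes of bounded dimension whose margin is polynomially small [3], and a random class has essentially the margin of the whole cube [15]. Mendelson proved that if $Z$ is $n$-dimensional, a random class with $Cn\log n$ elements satisfies $L(F,Z)\ge cn^{1-1/p}/T_p(Z)$, although $\mathrm{vc}(F)\le C\log n$. More recently, Ashlagi, Livni, Moran and Waknine [1] constructed a real-valued class which is learnable at every margin but embeds in no Banach space in which linear classification with margin is learnable.

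Our main result is that the answer is nevertheless positive. For every $1<p<2$ there is a uniformly convex space $X$ of type $p$ such that every class with at least two elements satisfies
$$c_p\,\mathrm{vc}(F)^{1-1/p}\ \le\ L(F,X)\ \le\ C_p\,\mathrm{vc}(F)^{1-1/p}\sqrt{\log(en)}. \tag{1.1}$$
The function $\phi$ always has the form $L|t|-1$. The left-hand inequality holds in every space of type $p$. Thus, up to a factor of order $\sqrt{\log (en)}$, the space $X$ is as good as any other space of type $p$, for all classes at once. For classes of polynomial size, the upper bound can be obtained in a space of dimension polynomial in $n$, so the restriction on the dimension in Mendelson's theorem is essential.

Two further questions are raised in [16]: which property of a class governs its embedding constant, and whether general Lipschitz functions do better than the margin. We show that soft embeddings in $X$ are governed by the Vapnik-Chervonenkis dimensions of the class and of its transpose, with no dependence on $n$ or $N$. The margin, on the other hand, is polynomially small for some classes of dimension two in every space of nontrivial type.

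The space $X$ is a twisted sum, in the sense of Enflo, Lindenstrauss and Pisier [8], built from randomly signed matrices by real interpolation. Real interpolation was used to construct spaces of good type with unexpected properties by Pisier and Xu [17]. Another related construction, based on different methods, is the superreflexive space of Cheng and Wang [7], which contains expanders coarsely.

Section 2 collects the background. In Section 3 we construct $X$ and prove (1.1), and Section 4 deals with soft embeddings. In Section 5 we show that the use of a general Lipschitz function and some dependence on $n$ are both necessary, and that the relation between the type and the cotype of $X$ cannot be improved.

## 2 Preliminaries

All spaces are real. We write $B_r^n$ for the unit ball of $\ell_r^n$, $r'$ for the exponent conjugate to $r$, and $\varepsilon_i$ for independent random signs. Throughout, $1<p<2$ is fixed and
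$$\theta=\frac2{p'},\qquad \frac1q=\frac1p-\frac12=\frac{1-\theta}2 .$$
In particular $1/p'+1/q=1/2$. In Sections 2–4, the constants $c,C$ and those implicit in $\sim$ depend only on $p$.

The type $r$ constant $T_r(Z)$ is the least $T$ such that $(\mathbb E\|\sum\varepsilon_ix_i\|^2)^{1/2}\le T(\sum\|x_i\|^r)^{1/r}$ for all finite sequences in $Z$. The type is nontrivial if $T_r(Z)<\infty$ for some $r>1$. In that case $Z^*$ has nontrivial type as well, and $Z$ has finite cotype. If $Z^*$ has type $r$, then $Z$ has cotype $r'$. We refer to [19] for these facts.

Let $\mathrm{vc}^*(F)$ be the Vapnik-Chervonenkis dimension of the set of columns of the matrix $(f_i(j))$. We use three standard facts about a class with $\mathrm{vc}(F)=d\ge1$:

- $|F|\le(en/d)^d$ (the Sauer-Shelah Lemma).
- $d<2^{\mathrm{vc}^*(F)+1}$ [2].
- For every probability measure $\mu$ and $0<\epsilon\le1/2$, the class contains an $\epsilon$-net of cardinality at most $\epsilon^{-Cd}$ for the distance $\mu\{f\ne g\}$ [9].

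We also need the identities $(\ell_1,\ell_2)_{\theta,p}=\ell_p$ and $(\ell_2,\ell_\infty)_{\theta,q}=\ell_q$, in their discrete forms ([4], Chapters 3 and 5). For $v\in\mathbb R^n$,
$$\|v\|_p\sim\inf\Big(\sum_{k\in\mathbb Z}\big(2^{-k\theta}\max\{\|v_k\|_1,2^k\|v_k\|_2\}\big)^p\Big)^{1/p}, \tag{2.1}$$
where the infimum is over all finite decompositions $v=\sum v_k$. For $u\in\mathbb R^N$, set $K(t,u)=\inf\{\|u'\|_2+t\|u''\|_\infty:u=u'+u''\}$. If $t_m=2^mt_0$ with any $t_0>0$, then
$$\|u\|_q\sim\Big(\sum_{m\in\mathbb Z}\big(t_m^{-\theta}K(t_m,u)\big)^q\Big)^{1/q}. \tag{2.2}$$

The lower bound in (1.1) is a standard consequence of the contraction principle ([14], Section 4.2): for an $L$-Lipschitz $\phi$ and a bounded set $T\subset\mathbb R^d$,
$$\mathbb E\sup_{t\in T}\sum_j\varepsilon_j\phi(t_j)\le L\,\mathbb E\sup_{t\in T}\sum_j\varepsilon_jt_j. \tag{2.3}$$

**Lemma 2.1** *Let $1/2<\delta\le1$, and let $G_d$ be the class of the $d$ coordinate functions on $\{-1,1\}^d$. Then*
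$$L(\{-1,1\}^d,Z,\delta)\ge\frac{(2\delta-1)d^{1/r'}}{T_r(Z)},\qquad L(G_d,Z,\delta)\ge\frac{(2\delta-1)d^{1/r'}}{T_r(Z^*)}.$$

**Proof.** By truncation we may assume that $|\phi|\le1$. For a soft embedding of the cube with constant $L$, (2.3) gives
$$(2\delta-1)d\le\mathbb E\sup_{x^*\in B_{Z^*}}\sum_j\varepsilon_j\phi(x^*(x_j))\le L\,\mathbb E\Big\|\sum_j\varepsilon_jx_j\Big\|\le LT_r(Z)d^{1/r}.$$
For $G_d$, the points are indexed by sign vectors $\varepsilon$, and
$$(2\delta-1)d\le\mathbb E\sum_i\varepsilon_i\phi(x_i^*(x_\varepsilon))\le L\,\mathbb E\Big\|\sum_i\varepsilon_ix_i^*\Big\|\le LT_r(Z^*)d^{1/r}.\qquad\blacksquare$$

Finally, we need two three-space results. If a closed subspace $Y\subset Z$ and the quotient $Z/Y$ are superreflexive, then so is $Z$ [8], and hence $Z$ has an equivalent uniformly convex norm. The second result is of a kind studied by Kalton [12]. We include a proof, since the exact exponent matters here.

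**Lemma 2.2** *If $Y$ has type $2$ and $Z/Y$ has type $r$, where $1<r<2$, then $Z$ has type $r$.*

**Proof.** Let $Q$ be the quotient map. Choose an odd, not necessarily linear, map $s:Z/Y\to Z$ with $Qs(w)=w$ and $\|s(w)\|\le2\|w\|$. Let $x_1,\dots,x_m$ be nonzero, with $\sum\|x_i\|^r=1$. Divide $[0,1)$ into consecutive intervals of lengths $\|x_i\|^r$, and let $\tau_i$ be their midpoints. For a dyadic interval $I$ with halves $I',I''$, put
$$S_I=\sum_{\tau_i\in I}\varepsilon_iQx_i,\qquad D_I=s(S_I)-s(S_{I'})-s(S_{I''})\in Y.$$
If $I$ contains at most one $\tau_i$, then $D_I=0$. Otherwise $\sum_{\tau_i\in I}\|x_i\|^r\le2|I|$, and so $\|D_I\|_{L_2}\le12\,T_r(Z/Y)|I|^{1/r}$. The variables $D_I$ with $|I|=2^{-k}$ are independent and symmetric. Therefore
$$\Big\|\sum_{|I|=2^{-k}}D_I\Big\|_{L_2}\le12\,T_2(Y)T_r(Z/Y)\,2^{k/2-k/r},$$
which is summable over $k\ge0$. By telescoping,
$$\sum_i\varepsilon_ix_i=\sum_i\varepsilon_i\big(x_i-s(Qx_i)\big)+s(S_{[0,1)})-\sum_ID_I .$$
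The vectors in the first sum on the right belong to $Y$, so its $L_2$ norm is at most $3T_2(Y)$. The second term has $L_2$ norm at most $2T_r(Z/Y)$. ∎

## 3 A universal space

In this section we prove the main result.

**Theorem 3.1** *There is a separable, uniformly convex space $X$ of type $p$, whose dual has type $q'$, with the following property. For every $n$ and every $F\subset\{-1,1\}^n$ with $|F|=N$,*
$$L(F,X)\le C(\log eN)^{1/p'}(\log en)^{1/q}. \tag{3.1}$$
*In particular, if $\mathrm{vc}(F)=d\ge1$, then*
$$c\,d^{1/p'}\le L(F,X)\le C\,d^{1/p'}\sqrt{\log en}.$$

By (2.3), the embedding yields a prediction bound. On any sample of $m$ of the points $x_j$, the normalized Rademacher average of the whole class $\{\phi\circ x^*:x^*\in B_{X^*}\}$ is at most $C(d/m)^{1/p'}\sqrt{\log en}$. The exponent $1/p'$ can be arbitrarily close to $1/2$.

The starting point of the proof is that an even function $\phi$ ignores the signs of the numbers $x_i^*(x_j)$, so these signs may be chosen at random. What one gains is the following Chevet-type estimate, whose proof uses standard net and block arguments.

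**Lemma 3.2** *Let $(\alpha_{ij})$ be an $N\times n$ matrix with entries in $[-1,1]$, and put $a=40\sqrt{\log eN}$ and $b=40\sqrt{\log en}$. There are signs $\varepsilon_{ij}$ such that $A=(\varepsilon_{ij}\alpha_{ij})$ satisfies*
$$Av\in a\|v\|_2B_\infty^N+b\|v\|_1B_2^N\qquad\text{for every }v\in\mathbb R^n. \tag{3.2}$$

**Proof.** Choose the signs independently. For Euclidean unit vectors $v,w$, Hoeffding's inequality gives $\mathbb P(\langle w,Av\rangle>t)\le e^{-t^2/2}$. The operator norm of an $s\times r$ submatrix is at most twice the maximum of its bilinear form on $1/4$-nets of the two spheres, and there are such nets with at most $9^s$ and $9^r$ points. Take $t^2=10(s\log eN+r\log en)$. Since
$$\sum_{s,r\ge1}(9N)^s(9n)^r(eN)^{-5s}(en)^{-5r}<1,$$
there are signs for which, for all $s$ and $r$, every $s\times r$ submatrix has norm at most $7(\sqrt{s\log eN}+\sqrt{r\log en})$.

Given $v\ne0$, let $r=\lceil\|v\|_1^2/\|v\|_2^2\rceil\le 2\|v\|_1^2/\|v\|_2^2$. Split $v$ into blocks $v^1,v^2,\dots$ of $r$ coordinates, in decreasing order of absolute value. Then $\|v^{l+1}\|_2\le\|v^l\|_1/\sqrt r$, and hence $\sum_l\|v^l\|_2\le2\|v\|_2$. Split $w\in\mathbb R^N\setminus\{0\}$ in the same way, with block size $s$. It follows that
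$$\langle w,Av\rangle\le28\|v\|_2\|w\|_2\big(\sqrt{s\log eN}+\sqrt{r\log en}\big)\le a\|v\|_2\|w\|_1+b\|v\|_1\|w\|_2 .$$
The last expression is the support function, at $w$, of the convex set in (3.2). ∎

The decomposition of $Av$ in (3.2) need not be linear in $v$. The next theorem turns it into a linear factorization of $A$ through a twisted sum of $\ell_q^N$ and $\ell_p^n$. The relation between liftings and subspaces used in its proof is familiar from the interpolation of subcouples and quotient couples (see [10]).

**Theorem 3.3** *Let $A$ be an $N\times n$ matrix with entries in $[-1,1]$ which satisfies (3.2) for some $a,b\ge1$, and put $M=a^\theta b^{1-\theta}$. There is a norm on $\mathbb R^N\oplus\mathbb R^n$ for which*

1. *$\|(Ae_j,e_j)\|\le1$ for every $j$, and $\|u\|_\infty\le C_0M\|(u,v)\|$ for all $u,v$, where $C_0\ge1$ depends only on $p$;*
2. *$\inf_u\|(u,v)\|\sim\|v\|_p$;*
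3. *$\|(u,0)\|\sim\|u\|_q/M$.*

**Proof.** For $z=(u,v)$, set
$$|z|_0=\max\{\|v\|_1,\ \|u-Av\|_2/b\},\qquad |z|_1=\max\{\|v\|_2,\ \|u\|_\infty/a\}.$$
Consider all representations $z=(y,0)+\sum_{k\in\mathbb Z}z_k$ with finitely many nonzero terms $z_k=(u_k,v_k)$. For each of them put $\lambda_k=2^{-k\theta}\max\{|z_k|_0,2^k|z_k|_1\}$, and define
$$\|z\|=\inf\big\{\|y\|_q/M+\|(\lambda_k)\|_p\big\}.$$
This is a seminorm, and assertions 1 and 2 will show that it is a norm.

*Assertion 1.* The vector $z=(Ae_j,e_j)$ has $|z|_0=|z|_1=1$, so $\|z\|\le1$. For an arbitrary representation, the inequality $\|Av_k\|_\infty\le\|v_k\|_1$ gives
$$\|u_k\|_\infty\le\min\{2b|z_k|_0,\ a|z_k|_1\}\le\lambda_k\min\{2b\,2^{k\theta},\ a\,2^{-k(1-\theta)}\}.$$
Splitting the sum at $2^k=a/b$ shows that the last minima add up to at most $CM$. Hence $\|u\|_\infty\le\|y\|_q+CM\sup_k\lambda_k$.

*Assertion 2.* Every representation of $(u,v)$ gives a decomposition $v=\sum v_k$, so $\|v\|_p\le C\|(\lambda_k)\|_p$ by (2.1). Conversely, let $v=\sum v_k$ be almost optimal in (2.1). By (3.2), there are vectors $u_k$ with
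$$\|u_k\|_\infty\le a\|v_k\|_2,\qquad\|u_k-Av_k\|_2\le b\|v_k\|_1 .$$
Then $z_k=(u_k,v_k)$ satisfies $|z_k|_0=\|v_k\|_1$ and $|z_k|_1=\|v_k\|_2$. Thus $\|(\sum u_k,v)\|\le C\|v\|_p$.

*Assertion 3.* The upper bound is immediate. For the lower bound, take a representation of $(u,0)$ and fix $m\in\mathbb Z$. Put
$$\alpha_m=\sum_{k\le m}|z_k|_0,\qquad\beta_m=\sum_{k>m}|z_k|_1,\qquad w=\sum_{k\le m}v_k=-\sum_{k>m}v_k .$$
The two expressions for $w$ show that $\|w\|_1\le\alpha_m$ and $\|w\|_2\le\beta_m$. Applying (3.2) to $w$,
$$u-y=\sum_{k\le m}(u_k-Av_k)+Aw+\sum_{k>m}u_k\ \in\ 2b\alpha_mB_2^N+2a\beta_mB_\infty^N .$$
For $t_m=2^mb/a$, this gives $K(t_m,u-y)\le2b(\alpha_m+2^m\beta_m)$. Therefore
$$t_m^{-\theta}K(t_m,u-y)\le2M\Big(\sum_{k\le m}2^{-(m-k)\theta}\lambda_k+\sum_{k>m}2^{-(k-m)(1-\theta)}\lambda_k\Big).$$
The expression in parentheses is the convolution of $(\lambda_k)$ with a summable sequence. By (2.2), and since $q>p$,
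$$\|u-y\|_q\le CM\|(\lambda_k)\|_q\le CM\|(\lambda_k)\|_p .$$
Adding $\|y\|_q$ and taking the infimum completes the proof. ∎

**Proof (of Theorem 3.1).** For each finite matrix $(\alpha_{ij})$ with entries in $\{0,1\}$, fix a signing $A$ as in Lemma 3.2, and let $X_A$ be the space given by Theorem 3.3. Let $X$ be the $\ell_2$-sum of these countably many spaces, and let $Y\subset X$ be the $\ell_2$-sum of the subspaces $\{(u,0)\}$. The constants in assertions 2 and 3 do not depend on $A$, so there are isomorphisms
$$Y\cong\Big(\bigoplus_A\ell_q^{N(A)}\Big)_2,\qquad X/Y\cong\Big(\bigoplus_A\ell_p^{n(A)}\Big)_2 .$$
Both spaces are superreflexive, and hence so is $X$. The first has type 2 and the second has type $p$, so $X$ has type $p$ by Lemma 2.2. Likewise, $Y^\perp=(X/Y)^*$ has type 2 and $X^*/Y^\perp=Y^*$ has type $q'$, so $X^*$ has type $q'$.

Given $F$, take $\alpha_{ij}=(1+f_i(j))/2$. In the corresponding summand, set
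$$x_j=(Ae_j,e_j),\qquad x_i^*(u,v)=\frac{u_i}{C_0M},\qquad\phi(t)=2C_0M|t|-1 .$$
By assertion 1, the vectors and the functionals have norm at most 1. Moreover,
$$\phi(x_i^*(x_j))=2|A_{ij}|-1=f_i(j).$$
Since $M=40(\log eN)^{1/p'}(\log en)^{1/q}$, this proves (3.1). Passing to an equivalent uniformly convex norm on $X$ changes only the constants.

By the Sauer-Shelah Lemma, $\log eN\le2d\log en$, which gives the upper bound in terms of $d$. The lower bound follows from Lemma 2.1, because an embedding of $F$ restricts to an embedding of $\{-1,1\}^d$. ∎

### 3.1 The dimension of the space

By Mendelson's theorem, no $n$-dimensional space with a bounded type $p$ constant satisfies (3.1) for all classes with $Cn\log n$ elements. However, a polynomial dimension is enough.

**Corollary 3.4** *For every $n$ and $N\le2^n$ there is a space $E$, with $\dim E\le CNn^{2+q/2}$ and $T_p(E)\le C$, in which (3.1) holds for every $F\subset\{-1,1\}^n$ of cardinality $N$.*

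**Proof.** Let $B$ be the block diagonal matrix whose blocks are the matrices $A/(C_0M)$ associated with the $2^{Nn}$ zero-one matrices of size $N\times n$. Its entries have the form $x_i^*(x_j)$ for bounded vectors in $X$ and $X^*$, and its rows $\rho_i$ satisfy $\|\rho_i\|_2\le\sqrt n$.

Put $\epsilon=n^{-q/4}/(4C_0M)$, and note that $M\le C\sqrt n$. The Johnson-Lindenstrauss Lemma [11] gives a linear map $G$ into $\mathbb R^D$, with $D\le C\epsilon^{-2}Nn\le CNn^{2+q/2}$, such that $\|G\rho_i\|_2\le2\sqrt n$, $\|Ge_j\|_2\le2$, and the matrix $B'=(\langle G\rho_i,Ge_j\rangle)$ satisfies $|B'_{ij}-B_{ij}|\le\epsilon\sqrt n$.

The rows of $B'-B$ have norm at most $\epsilon\sqrt n$ as functionals on $\ell_1$. They have norm at most $3\sqrt n$ on the Hilbert space $H$ with the norm $(\|v\|_2^2+\|Gv\|_2^2)^{1/2}$. On $U=(\ell_1,H)_{\theta,p}$ they therefore have norm at most $C\epsilon^{1-\theta}\sqrt n\le C$, while $\|e_j\|_U\le C$. Interpolating the type 1 inequality of $\ell_1$ with the type 2 inequality of $H$ gives $T_p(U)\le C$.

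Hence $B'_{ij}=y_i^*(y_j)$ for bounded vectors in $X\oplus U$ and its dual. Let $E$ be the quotient of the span of the $y_j$ by the common kernel of the $y_i^*$. Then $T_p(E)\le C$ and $\dim E=\operatorname{rank}B'\le D$. In the block of $F$, we have $|B'_{ij}|\ge3/(4C_0M)$ when $f_i(j)=1$, and $|B'_{ij}|\le1/(4C_0M)$ otherwise. A function with Lipschitz constant $4C_0M$ thus recovers $F$. ∎

## 4 Soft embeddings

If each function may be wrong on a small proportion of the points, the size of the domain no longer matters. A soft embedding can ignore a small shattered set, so a two-sided estimate has to take the coordinate projections of $F$ into account.

**Theorem 4.1** *Let $X$ be the space of Theorem 3.1, and let $1/2<\delta<1$. If $\mathrm{vc}(F)=d\ge1$ and $\mathrm{vc}^*(F)=d_*\ge1$, then*
$$c(2\delta-1)\max\{d^{1/p'},d_*^{1/q}\}\ \le\ \max_\sigma L(P_\sigma F,X,\delta)\ \le\ C\,d^{1/p'}d_*^{1/q}\sqrt{\log\frac1{1-\delta}} .$$

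For a fixed $\delta$, the upper bound is at most a constant times the square of the lower bound.

**Proof.** Suitable coordinate projections of $F$ contain $\{-1,1\}^d$ and $G_{d_*}$, so the lower bound follows from Lemma 2.1.

Neither dimension increases under projections, so it suffices to prove the upper bound for $F$ itself. Put $\epsilon=(1-\delta)/4$. Let $F_0\subset F$ be an $\epsilon$-net for the uniform measure, with $|F_0|\le\epsilon^{-Cd}$. For a map $g$ of $\{1,\dots,n\}$ into itself, let $e(f,g)$ be the proportion of indices $j$ for which $f(g(j))\ne f(j)$. We shall find a map $g$ with a small range such that $e(f,g)\le3\epsilon$ for every $f\in F_0$.

Let $\mathcal G$ be the set of maps whose range has at most $\epsilon^{-Cd_*}$ points. Given a probability measure $\nu$ on $F_0$, take an $\epsilon$-net of the columns with respect to $\nu$, and send each column to a nearest element of this net. This gives $g\in\mathcal G$ with $\int e(f,g)\,d\nu(f)\le\epsilon$. By the minimax theorem, there is a random $g\in\mathcal G$ such that $\mathbb E\,e(f,g)\le\epsilon$ for every $f\in F_0$.

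Let $T=\lceil\epsilon^{-2}\log(e|F_0|)\rceil$. By Hoeffding's inequality and a union bound, there are $g_1,\dots,g_T\in\mathcal G$ with
$$\frac1T\sum_{t=1}^Te(f,g_t)\le2\epsilon\qquad\text{for all }f\in F_0 .$$
If $n\ge T$, choose $t(j)$ uniformly and independently for each $j$, and set $g(j)=g_{t(j)}(j)$. The same inequality shows that, with positive probability, $e(f,g)\le3\epsilon$ for all $f\in F_0$. If $n<T$, let $g$ be the identity.

In both cases the range $\sigma$ of $g$ has at most $T\epsilon^{-Cd_*}$ points. Since $d<2^{d_*+1}$, it follows that $\log(e|\sigma|)\le Cd_*\log(1/\epsilon)$. By (3.1), $P_\sigma F_0$ embeds in $X$ with constant
$$C\big(d\log(1/\epsilon)\big)^{1/p'}\big(d_*\log(1/\epsilon)\big)^{1/q}.$$
Assign to each $j$ the vector of $g(j)$, and to each $f\in F$ the functional of a nearest element of $F_0$. Every $f$ is then recovered outside a set of at most $4\epsilon n=(1-\delta)n$ points. ∎

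## 5 The limits of universality

We now show that three natural strengthenings of Theorem 3.1 are false.

**Theorem 5.1** *There are classes $\Lambda_k\subset\{-1,1\}^{4^k}$ and $F_k$, all satisfying $\mathrm{vc}\le2$ and $\mathrm{vc}^*\le2$, such that the following holds for every space $Z$ of nontrivial type.*

1. *There are $C,\alpha>0$ for which $m(\Lambda_k,Z)\le C2^{-\alpha k}$.*
2. *$L(F_k,Z)\to\infty$.*
3. *Suppose that $Z$ has type $r$ and cotype $s$, with $\beta=1/r-1/s<1/2$. For every $\eta>0$ there is some $d$ such that, for all large $n$, some $F\subset\{-1,1\}^n$ with $\mathrm{vc}(F)\le d$ satisfies $L(F,Z)\ge n^{1/2-\beta-\eta}$.*

Since $L(\Lambda_k,X)\le C\sqrt k$, the first assertion gives an exponential gap between the two notions of embedding, already for classes of dimension two. By the second, the classes of dimension two have bounded embedding constants in $Z$ if and only if $Z$ has only trivial type. The third applies to every space of type 2. It also shows that the relation $1/p-1/q=1/2$ between the type and the cotype of $X$ is optimal.

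Assertions 1 and 3 follow from known methods, those of Lafforgue [13] and of [3] respectively. The new part is assertion 2.

### 5.1 Margin

Let $R=\mathbb F_2[t]/(t^k)$. Consider *points* $z=(x,y)\in R^2$ and *lines* $\ell=(a,b)\in R^2$. Call the pair $(\ell,z)$ *positive* if $y+b=ax$, and *negative* if $y+b=ax+t^{k-1}$. Write $\mathbb E_+$ and $\mathbb E_-$ for the averages over these two sets of pairs. The class $\Lambda_k$ has one function for each line, equal to $1$ exactly on its positive pairs.

Parametrize the points of a line $(a_0,b_0)$ by $x$. Another line meets it in the set $\{x:(a+a_0)x=b+b_0\}$, which is empty or a coset of an ideal. The ideals of $R$ form a chain, so two such sets are nested or disjoint. Hence,

(∗) if three points lie on a line, no two other lines cut out different two-point subsets of them.

The same holds with points and lines interchanged. Thus both dimensions of $\Lambda_k$ are at most 2.

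The next inequality and its proof, by the fast Fourier transform, are due to Lafforgue [13]. We give the argument in the form we need.

**Lemma 5.2** *If $Z$ has nontrivial type, there are $C,\alpha>0$ such that for every $k$, all $\xi_z\in B_Z$ and all $\xi_\ell^*\in B_{Z^*}$,*
$$|\mathbb E_+\xi_\ell^*(\xi_z)-\mathbb E_-\xi_\ell^*(\xi_z)|\le\eta_k:=C2^{-\alpha k}.$$

**Proof.** By Bourgain's Hausdorff-Young inequality [6], there is some $h$ for which the Walsh transform $g\mapsto\big(\mathbb E_x(-1)^{\langle a,x\rangle}g(x)\big)_a$ has norm at most $1/2$ on $L_2(\mathbb F_2^h;Z)$. Here and below, all measures are uniform probability measures. We may assume that $k=mh+e$ with $m\ge1$ and $0\le e<h$.

Let $\tau_s$ be the translation by $s$ on $W=L_2(R;Z)$. Put $g_x(y)=\xi_{(x,y)}$ and $g_a^*(b)=\xi^*_{(a,b)}$. The difference to be estimated is
$$\mathbb E_{a,x}\langle g_a^*,\tau_{ax}(1-\tau_{t^{k-1}})g_x\rangle .$$
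For a character $\chi$ of the additive group $t^{k-h}R$, the operator $P_\chi=\mathbb E_{s\in t^{k-h}R}\,\chi(s)\tau_s$ is a contractive projection that commutes with translations. Also, $1-\tau_{t^{k-1}}=2\sum P_\chi$, where the sum is over the $2^{h-1}$ characters with $\chi(t^{k-1})=-1$. It therefore suffices to show that, for each such $\chi$, the operator $g\mapsto(\mathbb E_x\tau_{ax}g_x)_a$ has norm at most $2^{-m}$ on $L_2(R;P_\chi W)$.

Write
$$x=\sum_{j<m}x_jt^{jh}+x't^{mh},\qquad a=a'+t^e\sum_{i<m}a_it^{ih},$$
where $x_j,a_i$ have degree less than $h$, and $x',a'$ have degree less than $e$. By convexity we may fix $a'$ and $x'$, and the translation $\tau_{a'x}$ can then be absorbed into $g_x$. What remains of $ax$ is $\sum_{i+j\le m-1}a_ix_jt^{e+(i+j)h}$.

On $P_\chi W$, a term with $i+j=m-1$ acts as the scalar $\chi(a_ix_jt^{k-h})$. Since $\chi(t^{k-1})=-1$, this pairing is nondegenerate, so its matrix is a Walsh matrix up to a permutation of the rows. The operator is thus the composition of the following steps, for $i=0,\dots,m-1$. First replace the variable $x_{m-1-i}$ by $a_i$, using this Walsh transform. Then translate by $\sum_{j<m-1-i}a_ix_jt^{e+(i+j)h}$. The transform has norm at most $1/2$ by Fubini's theorem, and the translation is an isometry. ∎

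An embedding of $\Lambda_k$ with margin $\gamma$ makes the left-hand side in Lemma 5.2 at least $2\gamma$. This proves assertion 1.

### 5.2 The dependence on $n$

Averaging alone does not obstruct a general Lipschitz function, because the values of $x_i^*(x_j)$ on positive pairs may cancel, as they do in Theorem 3.1. We prevent such cancellation by means of the girth Ramsey theorem of Reiher and Rödl.

A set of copies of a graph is a *forest* if it can be listed as $H_1,H_2,\dots$ so that each set $V(H_m)\cap\bigcup_{i<m}V(H_i)$ either has at most one element, or is an edge both of $H_m$ and of an earlier copy.

**Theorem 5.3** ([18], Theorem 1.7) *For every finite graph $G$ and all integers $r,l$, there are a finite graph $H$ and a family $\mathcal H$ of induced copies of $G$ in $H$ with two properties. Every $r$-colouring of the edges of $H$ makes some member of $\mathcal H$ monochromatic. Every subfamily with between $2$ and $l$ members, say $m$, becomes a forest after adding at most $m-2$ members of $\mathcal H$.*

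A *signed graph* is a finite graph whose edges are labelled positive or negative. Call it *admissible* if it has no triangles, and if there are no three vertices from which positive neighbourhoods cut out all four subsets of size at least two. By (∗), the bipartite graph $\Gamma_k$ of positive and negative pairs is admissible.

**Lemma 5.4** *For every admissible $\Gamma$, integer $r$ and sign $s$, there is an admissible $\Gamma'$ such that every $r$-colouring of its edges of sign $s$ admits a copy of $\Gamma$ in which those edges have a single colour.*

**Proof.** Apply Theorem 5.3, with $l=9$, to the graph formed by the vertices of $\Gamma$ and its edges of sign $s$. Identify each member of $\mathcal H$ with that graph, and add to it the edges of $\Gamma$ of the other sign. Let $\Gamma'$ be the union of these copies of $\Gamma$. Any two copies form a forest, so they meet in at most one vertex or in a common edge of sign $s$. Hence the signs are well defined and each copy is induced. The colouring property is clear.

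To prove admissibility, let $Q$ be a connected subgraph of $\Gamma'$ with at most nine edges. Suppose that $Q$ stays connected when one deletes any vertex, or any two vertices adjacent in $\Gamma'$. We claim that $Q$ lies in one copy.

Indeed, the edges of $Q$ are covered by a forest $H_1,\dots,H_m$. Take $m$ minimal, and assume that $m>1$. Put $U=\bigcup_{i<m}V(H_i)$ and $I=U\cap V(H_m)$. No edge of $Q$ joins $U\setminus I$ to $V(H_m)\setminus I$, and $Q-I$ is connected. Thus $V(Q)\subset V(H_m)$ or $V(Q)\subset U$. In the second case, the only edge of $Q$ that $H_m$ can contain is $I$, which belongs to an earlier copy. This contradicts minimality and proves the claim.

The claim applies to a triangle, so $\Gamma'$ has none. Suppose now that among $u_1,u_2,u_3$, a vertex $v$ is positively joined to all three, and for each $i<j$ a vertex $v_{ij}$ is positively joined to exactly $u_i$ and $u_j$. As there are no triangles, the $u_i$ are pairwise nonadjacent, and the seven vertices are distinct. The nine edges form a subdivision of $K_4$ whose only separating sets of size at most two are the pairs $\{u_i,u_j\}$. By the claim, this configuration lies in one copy of $\Gamma$, which is impossible. ∎

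**Proof (of assertion 2).** Apply Lemma 5.4 to $\Gamma_k$ with the positive sign, and then to the resulting graph with the negative sign, both times with $r=4k^2$. Let $F_k$ consist of the $\pm1$-valued indicators of the positive neighbourhoods in the final graph. That graph is admissible and its adjacency relation is symmetric, so both dimensions of $F_k$ are at most 2.

Suppose that $F_k$ embeds in $Z$ with constant $L$, and write $\kappa(u,v)=x_u^*(x_v)$. Order the vertices linearly, and divide $[-1,1]$ into $2k$ intervals of length $1/k$. Colour each edge $\{u,v\}$, with $u<v$, by the ordered pair of intervals containing $\kappa(u,v)$ and $\kappa(v,u)$. By construction, there is a copy of $\Gamma_k$ in which the positive edges have one colour and the negative edges have one colour.

By comparing medians in this copy, we find a set $S$ of half the lines and a set $T$ of half the points, such that one of these sets entirely precedes the other. On $S\times T$, the value $\kappa(\ell,z)$ then varies by at most $1/k$ over the positive pairs, and likewise over the negative pairs.

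Put $e_\pm=\mathbb E_\pm\mathbf 1_{S\times T}$. To bound $e_+$ from below, consider the averaging operator $g\mapsto(\mathbb E_x\,g(x,ax+b))_{a,b}$ on $L_2(R^2)$. The characters of $R$ are the maps $y\mapsto\psi(cy)$ for $c\in R$, where $\psi$ reads the coefficient of $t^{k-1}$. The operator sends $g(x)\psi(cy)$ to $\hat g(ca)\psi(cb)$. If $c\ne0$, then $ca$ is uniformly distributed on at least two values. By Parseval's identity, the operator has norm at most $2^{-1/2}$ on functions of mean zero. Therefore
$$e_+\ge(1-2^{-1/2})/4>1/14 .$$

Lemma 5.2, applied in a one-dimensional subspace of $Z$, gives $|e_+-e_-|\le\eta_k$. For large $k$, the set $S\times T$ thus contains both a positive and a negative pair. Let $w_+$ and $w_-$ be the values of $\kappa$ on these two pairs. Applying Lemma 5.2 to the vectors of the embedding, replaced by zero outside $S$ and $T$, we obtain
$$|w_+e_+-w_-e_-|\le\eta_k+2/k .$$
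Hence $|w_+-w_-|\le28(\eta_k+1/k)$. On the other hand, $\phi(w_\pm)=\pm1$, so $|w_+-w_-|\ge2/L$. It follows that $L\ge k/28$ for all large $k$. ∎

### 5.3 Type and cotype

**Proof (of assertion 3).** Up to absolute constants, the Gaussian type 2 and cotype 2 constants of an $n$-dimensional space can be computed with $n$ vectors. Together with Kwapień's theorem, this shows that every $n$-dimensional subspace of $Z$ is at distance at most $C_Zn^\beta$ from $\ell_2^n$ (see [19]). Restricting an embedding to the span of the $x_j$, we get
$$L(F,\ell_2)\le C_Zn^\beta L(F,Z).$$

We next count the $n\times n$ sign matrices that embed in $\ell_2$ with constant $L$, where $1\le L\le n$. By the Johnson-Lindenstrauss Lemma followed by rounding, the $2n$ vectors can be replaced by elements of a fixed set of $(CL)^D$ points in dimension $D\le CL^2\log n$, changing each inner product by at most $1/(4L)$. The matrix is determined by these elements and by the signs of $\phi$ on a grid of mesh $1/(4L)$ in $[-2,2]$. So there are at most $\exp(CnL^2\log^2n)$ such matrices.

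For each $t\ge2$, there is an $n\times n$ zero-one matrix with at least $c_tn^{2-2/t}$ ones and no $t\times t$ submatrix of ones [5]. Keep any subset of its ones, and replace all the other entries by $-1$. The rows form a class of dimension less than $2t$, because $t$ points of a shattered set of size $2t$ would all receive the value $1$ from at least $2^t$ rows. Comparing the two counts, one of these classes satisfies
$$L(F,\ell_2)\ge c_t\,n^{1/2-1/t}/\log n .$$
It remains to take $t>1/\eta$. ∎

## 6 Concluding Remarks

Neither exponent in (3.1) can be lowered for the space $X$. By Lemma 2.1, the cube $\{-1,1\}^n$ requires the factor $(\log N)^{1/p'}$, and its transpose requires the factor $(\log n)^{1/q}$. More generally, in any space of nontrivial type the class $G_m$, for which $n=2^m$ and $\mathrm{vc}\le\log_2m$, has an embedding constant of at least $c(\log n)^\alpha$ for some $\alpha>0$. A bound that is polynomial in $\mathrm{vc}(F)$ must therefore lose a power of $\log n$, as (1.1) does.

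For classes of a fixed dimension, the rate remains open. Theorem 3.1 gives the upper bound $C\sqrt{\log en}$, whereas the lower bound from Theorem 5.1 tends to infinity extremely slowly, since the Ramsey graphs are very large. We also do not know whether the classes $\Lambda_k$ embed with a bounded constant in some space of nontrivial type.

Finally, our embeddings use the entire matrix of the class and a random choice of signs. They show that embedding with a Lipschitz function is universal in the statistical sense of [16], but they do not provide an efficient learning algorithm.
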